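# Efficient Learning of Quadratic Transformations with Subquadratically Many Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm for learning unknown symmetric matrices $Q_1,\dots,Q_d$ from samples $(x^TQ_1x,\dots,x^TQ_dx)$, where $x$ is a hidden standard Gaussian vector in $\mathbb R^n$. The matrices may be any inverse-polynomial random perturbation of a worst-case instance. In this smoothed model, the algorithm of Chen, Li, Li and Zhang needs the matrices to span all quadratic forms, so that $d=\Omega(n^2)$. Ours works when $d\ge n^{3/2+\gamma}$, for any fixed $\gamma>0$. More generally, it learns every instance that is stably injective on matrices of rank $n^{1/2+\gamma}$.

We build on the method of Anderson, Goyal and Rademacher for learning a simplex, in which differentiating a moment raises hidden coordinates to a power. Here the hidden coordinates are the eigenvalues of $\sum_a u_aQ_a$. We show that the Hessians of two consecutive low-order cumulants determine the largest of these eigenvalues to high accuracy, even without an eigenvalue gap. Four derivatives of that eigenvalue at one point then determine the matrices.

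## 1 Introduction

A vector $x\sim N(0,I_n)$ is hidden from us, and we see the values of $d$ unknown quadratic forms,
$$y=(x^TQ_1x,\dots,x^TQ_dx).$$
The experiment can be repeated with a fresh $x$. How many outputs $d$ are needed to learn the forms in polynomial time?

The law of $y$ is called a *quadratic transformation*, and the tuple of symmetric matrices $Q=(Q_1,\dots,Q_d)$ is its *network*. These are the distributions produced by a generator with one hidden layer, square activations and no biases. Rotating $x$ does not change the distribution, so the error of an estimate $\hat Q$ is measured by
$$\operatorname{dist}(Q,\hat Q)=\min_{U\in O(n)}\max_a\|UQ_aU^T-\hat Q_a\|_F .$$

If the $Q_a$ span all symmetric matrices, then $y$ is just $xx^T$ written in unknown linear coordinates. This requires $d\ge n(n+1)/2$. With fewer outputs the problem is overcomplete: almost all linear information about $xx^T$ can be missing from $y$. We show that polynomial-time learning remains possible when $d$ is smaller than $n^2$ by a polynomial factor.

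**Previous work.** Chen, Li, Li and Zhang [CLLZ23] asked when polynomial transformations of a Gaussian can be learned efficiently. Earlier, Li and Dou [LD20] had treated some highly structured networks. It is shown in [CLLZ23] that recovering a worst-case quadratic network takes exponentially many samples, which motivates their smoothed model. A network is *$\rho$-smoothed* if
$$Q_a=\bar Q_a+\frac{\rho}{n}G_a .$$
Here the $\bar Q_a$ are arbitrary, and the $G_a$ are independent symmetric matrices with independent $N(0,1)$ entries on and above the diagonal. We choose the scale so that $\|\bar Q_a\|_F\le1$ and $\rho\le1$.

For this model, [CLLZ23] give a polynomial-time algorithm when $n=\tilde O(\sqrt d)$. They apply the sum-of-squares method to the second and third moments, and their proof uses that the $Q_a$ span all symmetric matrices. To our knowledge, no polynomial-time algorithm was known for smoothed networks with $d=o(n^2)$.

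Soh and Chandrasekaran [SC19] study the related task of learning a linear map from its values on unknown low-rank matrices. They allow overcomplete maps, but require a near-isometry on low-rank matrices and an initial guess close to the answer. A smoothed network need not be close to such an isometry.

The Laplace transform of $y$ is a power of a determinant, so the problem is also related to reconstructing matrices of linear forms. Kayal, Nair and Saha [KNS19] give average-case algorithms for problems of that kind, using exact evaluations and quadratically many variables. Samples give us much weaker access than exact evaluations.

Our starting point is the work of Anderson, Goyal and Rademacher [AGR13] on learning a simplex. They express its moments as complete homogeneous symmetric polynomials in hidden coordinates, and pass from these to power sums. The gradient of the third power sum squares every hidden coordinate, and it can be computed without knowing the coordinate system. Repeating this operation isolates the largest coordinate. They also observe that multiplying each sample by an independent Gamma variable produces independent components. As Section 8 explains, this rescaling turns a simplex into a quadratic transformation with diagonal matrices. We develop their method for matrices that do not commute.

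Several other ingredients have precedents:

- Covariances of exponentially tilted distributions are used for independent component analysis in [Yer00, GVX14].
- Locating the support of a measure by a generalized eigenvalue of moment matrices is classical; see [HS90, Las11].
- Our starting direction resembles spectral initialization in phase retrieval [NJS13] and the use of samples to start tensor iterations [AGJ15].
- Section 6 uses standard eigenvalue perturbation theory [Kat66]. The low rank of the second-order term there is the phenomenon behind the determinantal lower bound of Mignon and Ressayre [MR04].

**Our results.** Running time counts arithmetic operations on real numbers and includes drawing the samples. Eigendecompositions are needed only to an accuracy that can be reached within the stated time, and we treat them as exact. The algorithms are given the numerical parameters in the statements, and $0<\epsilon\le1$.

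**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that $0<\gamma\le1/2$, $n^\gamma\ge C$ and*
$$d\ge n^{3/2+\gamma}.$$
*For every base network, the following holds with probability $1-e^{-\Omega(d)}$ over its $\rho$-smoothing $Q$. Given samples from the transformation, an algorithm running in time $(d/(\rho\epsilon))^{O(1/\gamma)}$ returns $\hat Q$ such that $\operatorname{dist}(Q,\hat Q)\le\epsilon$ with probability at least $9/10$.*

The parameter $\gamma$ may depend on $n$. In particular, $d\ge Cn^{3/2}$ outputs suffice for quasi-polynomial time. The theorem also gives proper learning of the distribution: coupling the seeds shows that the two transformations are within $\epsilon\sqrt{d(n+2)}$ in $2$-Wasserstein distance.

Smoothing is used only to verify a deterministic condition. Write $L(X)=(\operatorname{tr}Q_aX)_{a\le d}$ for symmetric $X$. Call the network *$(s,\sigma)$-nondegenerate* if
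$$\|L(X)\|\le\|X\|_F\ \text{ for all }X,\qquad \|L(X)\|\ge\sigma\|X\|_F\ \text{ whenever }\operatorname{rank}X\le2s .$$
The first inequality fixes the scale. In the second, $\sigma$ may be any inverse polynomial.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Suppose that $C_0\sqrt n\le s\le n$, and let $\kappa=\log n/\log(s/\sqrt n)$. For every $(s,\sigma)$-nondegenerate network, Algorithm 1 returns $\hat Q$ such that $\operatorname{dist}(Q,\hat Q)\le\epsilon$ with probability at least $9/10$. It runs in time $(d/(\sigma\epsilon))^{O(\kappa)}$.*

We do not claim that the exponent $3/2$ is optimal. We also use moments beyond the third, so we do not improve the results of [CLLZ23] on third-order tensor ring decomposition.

**Idea of the algorithm.** Put $Q(u)=\sum_au_aQ_a$. Up to a known factor, the $m$th cumulant of $u\cdot y$ is the power sum $\operatorname{tr}Q(u)^m$. Its gradient is $mL(Q(u)^{m-1})$, so we can take powers in hidden coordinates as in [AGR13].

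Two things go wrong when the network is overcomplete. The power of $Q(u)$ leaves the span of the network, so the operation cannot be iterated. A single high power does not help either. If $\bar Q_a=B_a\otimes I_k$, then the eigenvalues of $Q(u)$ come in groups of $k$ that only the perturbation separates. Isolating one by powering would take moments of polynomially large order.

We therefore use a low power, which only has to suppress all but $s$ eigenvalues, and we differentiate twice. The result is a quadratic form in a test direction $v$. Nondegeneracy provides a $v$ that cancels the contribution of every surviving eigenvalue except the largest. We do not need to know this $v$: a generalized eigenvalue computation optimizes over all test directions and returns
$$\Lambda(u)=\lambda_{\max}(Q(u)).$$
We evaluate $\Lambda$ near one point, compute its Taylor expansion to order four, and recover the network by linear algebra.

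**Idea of the analysis.** The cancellation prescribes $s$ rows of $Q(v)$, which costs about $sn$ outputs. If $\|Q(u)\|_F\le1$, the remaining eigenvalues have absolute value at most $1/\sqrt s$. On the other hand, the whitened difference of two samples gives such a $u$ with $\Lambda(u)$ at least of order $\sqrt{s/n}$. Low powers separate these two scales when $s$ is polynomially larger than $\sqrt n$. This accounts for the exponent $3/2$.

**Organization of the paper.** Section 2 fixes notation. Section 3 computes and estimates the moments. Section 4 gives the subroutine that evaluates $\Lambda$, and Section 5 gives the learning algorithm and proves both theorems. Those proofs use the reconstruction procedure of Section 6 and the probabilistic lemmas of Section 7. Section 8 treats seeds from the sphere and the ball.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_i$ for the standard basis vectors. Symmetric matrices carry the inner product $\langle X,X'\rangle=\operatorname{tr}XX'$. Thus $y=L(xx^T)$ and $Q(u)=L^*u$.

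Except when discussing smoothing, we assume the hypotheses of Theorem 2, with $C_0\ge900$ sufficiently large. Then $\|Q(u)\|_F\le\|u\|$, and $\Lambda$ is convex and $1$-Lipschitz. Set
$$\ell=\frac1{30}\sqrt{\frac sn},\qquad \theta=\ell\sqrt s=\frac{s}{30\sqrt n},\qquad g=\frac{\ell\sigma^2}{100\,d^{3/2}} .$$
Note that $\theta>1$ and $\log n/\log\theta\le2\kappa$. A direction $u$ is *admissible* if $\|Q(u)\|_F\le1$ and $\Lambda(u)\ge\ell$. The *gap* at $u$ is the difference between the two largest eigenvalues of $Q(u)$.

For a subspace $E\subseteq\mathbb R^n$, let $T_E$ be the space of symmetric matrices whose $E^\perp\times E^\perp$ block is zero. Nondegeneracy lets us prescribe the action of $Q(v)$ on $E$.

**Lemma 3.** *If $\dim E\le s$ and $X\in T_E$, there is a $v$ with $\|v\|\le\|X\|_F/\sigma$ such that $Q(v)z=Xz$ for all $z\in E$. Moreover, $L$ has at least $sn/2$ singular values that are at least $\sigma$. In particular, $d\ge n$.*

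*Proof.* Matrices in $T_E$ have rank at most $2s$, so the restriction of $L$ to $T_E$ has least singular value at least $\sigma$. Its adjoint sends $v$ to the projection of $Q(v)$ onto $T_E$. That adjoint therefore has a right inverse of norm at most $1/\sigma$. The orthogonal complement of $T_E$ consists of the symmetric matrices that vanish on $E$, which proves the first claim. For the second, take $\dim E=s$ and note that $\dim T_E=sn-\binom s2\ge sn/2$. ∎

We use the following standard facts.

- *Hypercontractivity.* A polynomial $f$ of degree two in a Gaussian vector satisfies $\|f\|_{L^p}\le(p-1)\|f\|_{L^2}$ for $p\ge2$.
- *Poincaré inequality.* For standard Gaussian $x$ and locally Lipschitz $f$, we have $\operatorname{Var}f(x)\le\mathbb E\|\nabla f(x)\|^2$.
- *Bauer–Fike theorem.* If $Y$ is real symmetric and $Z$ is a complex matrix, every eigenvalue of $Y+Z$ is within $\|Z\|$ of an eigenvalue of $Y$.
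- *Covering bound* [CP11, Lemma 3.1]. For $0<\eta\le 1$, the $n\times n$ matrices of rank at most $k$ and Frobenius norm one have an $\eta$-net of size at most $(9/\eta)^{(2n+1)k}$. Hence the symmetric ones have an $\eta$-net, contained in that set, of size at most $(18/\eta)^{(2n+1)k}$.

## 3 Computing the moments of a quadratic transformation

The moment formula for a simplex [AGR13, Section 3], applied to a segment, reads
$$\mu_m(a,b):=\int_0^1\bigl(ta+(1-t)b\bigr)^m\,dt=\frac{1}{m+1}\sum_{j=0}^ma^jb^{m-j}. \tag{1}$$
Let $Q(u)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $f_1,\dots,f_n$. Define a symmetric $d\times d$ matrix $H_m(u)$ by
$$v^TH_m(u)v=\sum_{i,j}\mu_m(\lambda_i,\lambda_j)\,\bigl(f_i^TQ(v)f_j\bigr)^2. \tag{2}$$
This is the Hessian of $\operatorname{tr}Q(u)^{m+2}$, divided by $(m+1)(m+2)$. In particular, $H_0=LL^*$.

For fixed $v$, expression (2) is the $m$th moment of a nonnegative combination of uniform distributions on the segments between eigenvalues. The choice of $v$ controls the weights in this combination.

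To express $H_m(u)$ through the distribution of $y$, let $\operatorname{Cov}_t(y)$ be the covariance of $y$ after reweighting its law in proportion to $e^{t\,u\cdot y/2}$.

**Lemma 4.** *For $t$ near zero, $\ \frac12\operatorname{Cov}_t(y)=\sum_{m\ge0}(m+1)H_m(u)\,t^m$.*

*Proof.* After reweighting, $x$ is a centered Gaussian with covariance $(I-tQ(u))^{-1}$. Half the variance of $x^TQ(v)x$ is therefore
$$\operatorname{tr}\Bigl[\bigl(Q(v)(I-tQ(u))^{-1}\bigr)^2\Bigr]=\sum_{i,j}\frac{(f_i^TQ(v)f_j)^2}{(1-t\lambda_i)(1-t\lambda_j)} .$$
Expand in $t$ and use (1). ∎

Given $N$ samples, define $\hat H_m(u)$ by the identity of Lemma 4, with the empirical distribution in place of the law of $y$. Arithmetic on truncated power series computes it in time $\operatorname{poly}(N,d,m)$.

**Lemma 5.** *There is an absolute constant $C_1$ with the following property. Fix $u$ with $\|Q(u)\|_F\le1$, and let $\eta,\delta\in(0,1)$. If $N\ge C_1d^6/(\eta\delta)^2$, then with probability at least $1-\delta$,*
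$$\|\hat H_m(u)-H_m(u)\|\le50^m\eta\qquad\text{for all }m\ge0 .$$

*Proof.* Translating $y$ changes neither the true nor the empirical tilted covariance. We may therefore work with $\zeta=y-\mathbb Ey$ and $\xi=u\cdot\zeta/2$. For $\chi$ among $1$, $\zeta_a$ and $\zeta_a\zeta_b$, put
$$F_\chi(t)=\sum_{j\ge0}\mathbb E[\chi\xi^j]\,\frac{t^j}{j!},$$
and let $\hat F_\chi$ be its empirical version. The $(a,b)$ entry of the tilted covariance is
$$F_{\zeta_a\zeta_b}/F_1-F_{\zeta_a}F_{\zeta_b}/F_1^2. \tag{3}$$
Give power series the submultiplicative norm $\|\sum_jc_jt^j\|_*=\sum_j|c_j|50^{-j}$.

We have $\|\xi\|_{L^2}\le1$ and $\|\zeta_a\|_{L^2}\le\sqrt2$. Hypercontractivity gives
$$\|\chi\|_{L^4}\le100,\qquad \|\xi^j\|_{L^4}\le(4j)^j\le11^jj! .$$
By Hölder's inequality, $\|\chi\xi^j\|_{L^2}\le100\cdot11^jj!$. Summing over $j$ yields
$$\|F_\chi\|_*\le130,\qquad \|F_1-1\|_*\le\tfrac13,\qquad \mathbb E\|\hat F_\chi-F_\chi\|_*\le130/\sqrt N .$$
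There are at most $3d^2$ choices of $\chi$. By Markov's inequality, with probability at least $1-\delta$ all the errors are at most $390d^2/(\delta\sqrt N)$.

Inversion is $4$-Lipschitz on $\{F:\|F-1\|_*\le1/2\}$. Hence every entry (3) is estimated to within $O(d^2/(\delta\sqrt N))$ in $\|\cdot\|_*$. Extracting the coefficient of $t^m$ costs a factor $50^m$, and passing from entries to the operator norm costs a factor $d$. ∎

## 4 Subroutine for finding the largest eigenvalue

For a nonnegative measure supported in $(-\infty,\lambda]$ and even $m$, the ratio of the moments of orders $m+1$ and $m$ is at most $\lambda$. A point mass at $\lambda$ attains this bound. The subroutine maximizes the ratio over the measures in (2).

> **Subroutine 1.** Evaluate $\Lambda$ at an admissible direction.
>
> *Input:* An admissible $u$, an accuracy $0<\eta\le\ell$, a failure probability $\delta$, and access to samples.
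>
> *Output:* An approximation to $\Lambda(u)$.
>
> 1. Let $m$ be the least even integer with $\theta^m\ge5/(\sigma^2\eta)$. Put $\nu=s^{-m/2}$.
> 2. From a fresh sample, compute $\hat H_m(u)$ and $\hat H_{m+1}(u)$. Use enough samples that, with probability at least $1-\delta$, both have error at most $\nu\ell/2$ in operator norm.
> 3. Return the generalized eigenvalue
> $$\hat\Lambda=\max_{v\ne0}\frac{v^T\hat H_{m+1}(u)v}{v^T\hat H_m(u)v+\nu\|v\|^2}.$$

**Lemma 6.** *With probability at least $1-\delta$, Subroutine 1 returns a value in $[\Lambda(u)-\eta,\Lambda(u)]$. It runs in time $(d/(\sigma\eta\delta))^{O(\kappa)}$.*

The lemma makes no assumption about the gap at $u$.

*Proof.* Write $\lambda=\Lambda(u)\in[\ell,1]$, omit the argument $u$, and assume that Step 2 succeeds.

*Upper bound.* Since $m$ is even, we have $z^m\ge0$ and $z^{m+1}\le\lambda z^m$ for all $z\le\lambda$. By (1) and (2),
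$$H_m\succeq0,\qquad H_{m+1}\preceq\lambda H_m .$$
Thus $\hat H_m+\nu I\succeq H_m+\frac\nu2I\succ0$, and
$$\hat H_{m+1}\preceq\lambda H_m+\tfrac{\nu\ell}2I\preceq\lambda\bigl(H_m+\tfrac\nu2I\bigr)\preceq\lambda(\hat H_m+\nu I).$$
It follows that $\hat\Lambda\le\lambda$.

*Lower bound.* Let $E$ be spanned by the $f_i$ with $|\lambda_i|>s^{-1/2}$. Since $\|Q(u)\|_F\le1$, we have $\dim E\le s$. Since $\lambda\ge\ell>s^{-1/2}$, we have $f_1\in E$. Lemma 3 gives a $v$ with $\|v\|\le1/\sigma$ and
$$Q(v)=f_1f_1^T+Z,$$
where $Z$ is supported on $E^\perp\times E^\perp$. Also, $\|Z\|_F\le\|Q(v)\|_F\le1/\sigma$.

In the sum (2) for $H_k$, the term $i=j=1$ contributes $\lambda^k$. Every other nonzero term has $|\lambda_i|,|\lambda_j|\le s^{-1/2}$. With $\tau=\nu/\sigma^2$, this gives
$$|v^TH_kv-\lambda^k|\le s^{-k/2}\|Z\|_F^2\le\tau\qquad(k=m,\,m+1).$$
Our choice of $m$ ensures that
$$5\tau/\lambda^m\le5/(\sigma^2\theta^m)\le\eta\le\lambda .$$
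In particular, $\lambda^{m+1}-2\tau>0$. Accounting for the estimation error and the term $\nu\|v\|^2$, we obtain
$$\hat\Lambda\ge\frac{\lambda^{m+1}-2\tau}{\lambda^m+3\tau}\ge\lambda-\frac{5\tau}{\lambda^m}\ge\lambda-\eta .$$

*Running time.* By Lemma 5, Step 2 needs $O\bigl(d^6(2500s)^{m+1}/(\ell\delta)^2\bigr)$ samples. The claimed bound follows from $s\le n\le d$, from $m\le2+\log(5/(\sigma^2\eta))/\log\theta$, and from $\log n/\log\theta\le2\kappa$. ∎

## 5 Learning quadratic transformations

At a point $u_0$ with positive gap, write the Taylor expansion of $\Lambda$ as
$$\Lambda(u_0+tv)=\Lambda(u_0)+\sum_{j\ge1}t^j\Lambda_j(v).$$
Each $\Lambda_j$ is a homogeneous polynomial of degree $j$, which we represent by its symmetric coefficient tensor.

Let $\mathcal V$ be the set of vectors $\frac14(\pm e_{a_1}\pm\dots\pm e_{a_j})$ with $1\le j\le4$, where indices may repeat. It consists of $O(d^4)$ vectors of norm at most one. By polarization, each tensor entry of $\Lambda_j$, for $j\le4$, is a linear combination of at most $16$ values of $\Lambda_j$ on $\mathcal V$, with bounded coefficients.

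> **Algorithm 1.** Learning a nondegenerate network.
>
> *Input:* The parameters $n,s,\sigma,\epsilon$ and access to samples.
>
> *Output:* Matrices $\hat Q_1,\dots,\hat Q_d$.
>
> 1. Estimate $H_0=\frac12\operatorname{Cov}(y)$ to within $\sigma^2/2$ in operator norm. Put $M=(\hat H_0+\sigma^2I)^{-1}$.
> 2. Draw two fresh samples $y,y'$, and set
> $$u_*=\frac{M(y-y')}{\sqrt{(y-y')^TM(y-y')}} .$$
> 3. Let $u_0=u_*/2+w$, where $w$ is uniform in $[-\ell/\sqrt d,\ \ell/\sqrt d]^d$.
> 4. Let $h=(\epsilon\sigma g/d)^{C_2}$, for a large absolute constant $C_2$. For $v\in\mathcal V$ and $t\in\{0,h,2h,3h,4h\}$, run Subroutine 1 at $u_0+tv$ with accuracy $h^5$ and failure probability $1/(500|\mathcal V|)$.
> 5. For each $v$, interpolate the five values by a quartic in $t$. Use its coefficients as estimates of $\Lambda_1(v),\dots,\Lambda_4(v)$, and polarize to estimate the four tensors.
> 6. Apply Subroutine 2 of Section 6 to these estimates and return the result.

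*Proof of Theorem 2.* By Lemma 5, Step 1 succeeds with probability $0.99$ using $\operatorname{poly}(d/\sigma)$ samples. Lemma 9 below then shows that, with probability $0.99$,
$$\|Q(u_*)\|_F\le1,\qquad\Lambda(u_*)\ge6\ell .$$
In that case every $u$ within distance $2\ell$ of $u_*/2$ is admissible, since $\|Q(u)\|_F\le\frac12+2\ell\le1$ and $\Lambda(u)\ge3\ell-2\ell$. This ball contains the cube from which $u_0$ is drawn. As $4h\le g/4\le\ell$, it also contains every point queried in Step 4.

By Lemma 10, the gap at $u_0$ is at least $g$ with probability $0.99$. By Lemma 6, all calls in Step 4 succeed with probability $0.99$. From now on assume these four events, which hold together with probability at least $0.96$.

Fix $v\in\mathcal V$. For complex $t$ with $|t|<g/2$, the Bauer–Fike theorem and continuity show that exactly one eigenvalue of $Q(u_0)+tQ(v)$ lies within $g/2$ of $\Lambda(u_0)$. This eigenvalue is holomorphic in $t$, and it equals $\Lambda(u_0+tv)$ for real $t$. Cauchy's estimate gives
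$$|\Lambda_j(v)|\le(2/g)^{j-1}.$$
Hence the five values from Step 4 differ from those of the quartic Taylor polynomial by $O(h^5/g^4)$. Interpolation multiplies this error by $O(h^{-j})$ in the coefficient of $t^j$. Step 5 therefore finds every entry of $\Lambda_1,\dots,\Lambda_4$ to within $O(h/g^4)$.

If $C_2$ is large enough, Lemma 8 now gives $\operatorname{dist}(Q,\hat Q)\le\epsilon$. Finally, $1/h=\operatorname{poly}(d/(\sigma\epsilon))$ and there are $O(d^4)$ calls to Subroutine 1, so Lemma 6 gives the running time. ∎

*Proof of Theorem 1.* Let $s=\lfloor n^{1/2+\gamma}/12\rfloor$. Then $s\le n$ and $d\ge12ns$. If $C$ is large enough, then $s/\sqrt n\ge\max(C_0,n^{\gamma/2})$, so $\kappa\le2/\gamma$.

By Lemma 11, with probability $1-e^{-\Omega(d)}$ the network $Q/(3\sqrt d)$ is $(s,\sigma)$-nondegenerate with $\sigma=\rho^2/(11000n^2)$. Divide the samples by $3\sqrt d$, apply Theorem 2 with accuracy $\epsilon/(3\sqrt d)$, and scale the output back. ∎

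## 6 The Taylor expansion of the largest eigenvalue

This section shows that four derivatives of $\Lambda$ at a single point determine the whole network.

Fix $u_0$ with $\|Q(u_0)\|_F\le1$ and positive gap. In any orthonormal basis that begins with the top eigenvector $f_1$, write
$$Q(u_0)=\begin{pmatrix}\lambda&0\\0&D_0\end{pmatrix},\qquad Q(v)=\begin{pmatrix}\alpha(v)&c(v)^T\\c(v)&D(v)\end{pmatrix}.$$
Define
$$R=(\lambda I-D_0)^{-1},\qquad Bv=R^{1/2}c(v),\qquad A(v)=R^{1/2}\bigl(D(v)-\alpha(v)I\bigr)R^{1/2}.$$
Here $B$ is an $(n-1)\times d$ matrix, and $A(v)$ is symmetric and linear in $v$. These objects determine the network through
$$Q(v)=\alpha(v)I+\begin{pmatrix}0&(R^{-1/2}Bv)^T\\R^{-1/2}Bv&R^{-1/2}A(v)R^{-1/2}\end{pmatrix}. \tag{4}$$
Changing the basis of $f_1^\perp$ by $U\in O(n-1)$ replaces $(B,A,R)$ by $(UB,UAU^T,URU^T)$.

**Lemma 7.** *With $\beta=Bv$, we have*
$$\Lambda_1(v)=\alpha(v),\qquad\Lambda_2(v)=\|\beta\|^2,\qquad\Lambda_3(v)=\beta^TA(v)\beta,$$
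$$\Lambda_4(v)=\|A(v)\beta\|^2-\|\beta\|^2\,\beta^TR\beta .$$

*Proof.* Write $\Lambda(u_0+tv)=\lambda+t\alpha(v)+\psi(t)$. For small $t$, taking a Schur complement in the eigenvalue equation gives
$$\psi=t^2\beta^T\bigl(I-tA(v)+\psi R\bigr)^{-1}\beta .$$
Thus $\psi=t^2\|\beta\|^2+O(t^3)$. The inverse above is then
$$I+tA(v)+t^2\bigl(A(v)^2-\|\beta\|^2R\bigr)+O(t^3).$$
Substituting this expansion proves the lemma. ∎

In the next subroutine, $\mathcal B=\{e_i+e_j:1\le i\le j\le n-1\}$. Arbitrary values on $\mathcal B$ extend uniquely to a quadratic form on $\mathbb R^{n-1}$.

> **Subroutine 2.** Recover the network from four derivatives.
>
> *Input:* Approximations to $\Lambda_1,\dots,\Lambda_4$.
>
> *Output:* An approximation to the network.
>
> 1. Keep the $n-1$ largest eigenvalues of the matrix of $\Lambda_2$, and factor the result as $B^TB$ with $B$ of size $(n-1)\times d$. Let $J$ be the pseudoinverse of $B$, and put $P=I-JB$.
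> 2. Define symmetric matrices $A_0(v)$, linear in $v$, by
> $$\beta^TA_0(v)\beta=\nabla\Lambda_3(J\beta)\cdot Pv .$$
> 3. For each $\beta\in\mathcal B$, let $z(\beta)$ be the least-squares solution of
> $$2\,z\cdot A_0(e_a)\beta=\nabla\Lambda_4(J\beta)\cdot Pe_a\qquad(a=1,\dots,d).$$
> 4. Find the linear map $\Gamma$ into symmetric matrices, and the symmetric matrix $R$, such that for all $\beta\in\mathcal B$,
> $$\Gamma(\beta)\beta=z(\beta),\qquad\beta^TR\beta=\frac{\|z(\beta)\|^2-\Lambda_4(J\beta)}{\|\beta\|^2}.$$
> 5. Put $\alpha=\Lambda_1$ and $A(v)=A_0(v)+\Gamma(Bv)$. Return the matrices (4) for $v=e_1,\dots,e_d$.

**Lemma 8.** *There is an absolute constant $C_3$ with the following property. Suppose that the gap at $u_0$ is at least $g$, and put $K=d/(\sigma g)$. If every input entry has error at most $\eta\le K^{-C_3}$, then Subroutine 2 runs in time $\operatorname{poly}(d)$ and returns $\hat Q$ with*
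$$\operatorname{dist}(Q,\hat Q)\le K^{C_3}\sqrt\eta .$$

*Proof idea.* Moving in the kernel of $B$ changes $A(v)$ and leaves $\beta$ fixed. Differentiating $\Lambda_3$ in such directions reveals $A$ on the kernel. Differentiating $\Lambda_4$ then gives linear equations for the rest of $A$, and Lemma 3 shows that these equations are well conditioned.

*Proof.* The eigenvalues of $Q(u_0)$ lie in $[-1,1]$. Hence
$$\tfrac12I\preceq R\preceq g^{-1}I,\qquad\|B\|\le g^{-1/2},\qquad\|A(v)\|\le2\|v\|/g .$$

*Two surjectivity bounds.* Given $\beta$, apply Lemma 3 with $E=\operatorname{span}(f_1)$ to prescribe $\alpha(v)=0$ and $c(v)=R^{-1/2}\beta$. The prescribed matrix has Frobenius norm at most $2\|\beta\|$. Thus $B$ is onto, and its pseudoinverse satisfies
$$BJ=I,\qquad\|J\|\le2/\sigma. \tag{5}$$
The matrix $P=I-JB$ is the orthogonal projection onto $\ker B$.

Next fix $\beta\in\mathcal B$ and $z\in\mathbb R^{n-1}$. View $p=R^{1/2}\beta$ and $q=R^{-1/2}z$ as vectors in $f_1^\perp$. The matrix
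$$X=\frac{qp^T+pq^T}{\|p\|^2}-\frac{(p\cdot q)\,pp^T}{\|p\|^4}$$
belongs to $T_E$ for $E=\operatorname{span}(f_1,p)$. It satisfies $Xf_1=0$, $Xp=q$ and
$$\|X\|_F\le\sqrt2\,\|q\|/\|p\|\le3\|z\| .$$
Lemma 3 gives a $v$ with $\|v\|\le3\|z\|/\sigma$ such that $\alpha(v)=0$, $Bv=0$ and $A(v)\beta=z$. Therefore
$$v\mapsto A(Pv)\beta\quad\text{has a right inverse of norm at most }3/\sigma. \tag{6}$$

*Exact input.* By Lemma 7, Step 1 finds $B$ up to an orthogonal factor on the left. Choose the basis of $f_1^\perp$ so that this factor is the identity. Since $BP=0$ and $BJ=I$, Lemma 7 gives
$$\nabla\Lambda_3(J\beta)\cdot Pv=\beta^TA(Pv)\beta,$$
$$\nabla\Lambda_4(J\beta)\cdot Pv=2\,\bigl(A(J\beta)\beta\bigr)\cdot\bigl(A(Pv)\beta\bigr).$$
The first identity shows that $A_0(v)=A(Pv)$. The second shows that $z(\beta)=A(J\beta)\beta$ solves the system in Step 3. By (6), it is the only solution.

For Step 4, write $\Gamma_{ijk}=\Gamma(e_i)_{jk}$. The quadratic map $\beta\mapsto\Gamma(\beta)\beta$ is specified by the numbers $S_{ij,k}=\Gamma_{ijk}+\Gamma_{jik}$. For any such numbers, symmetric in $i,j$, the unique solution that is symmetric in $j,k$ is
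$$2\Gamma_{ijk}=S_{ij,k}+S_{ik,j}-S_{jk,i}. \tag{7}$$
Hence Step 4 finds $\Gamma(\beta)=A(J\beta)$. By the formula for $\Lambda_4$, it also finds $R$. Finally, $v=Pv+JBv$, so Step 5 recovers $A$ and the network.

*Approximate input.* Use hats for computed quantities. The input matrix of $\Lambda_2$ is within $d\eta$ of $B^TB$ in operator norm. By (5), $B^TB$ has exactly $n-1$ nonzero eigenvalues, each at least $\sigma^2/4$. So Step 1 is well defined, and
$$\|\hat B^T\hat B-B^TB\|\le\eta':=2d\eta .$$
This implies $\|(\hat BJ)^T\hat BJ-I\|\le4\eta'/\sigma^2$ and $\|\hat BP\|\le\sqrt{\eta'}$. Let $U$ be the orthogonal polar factor of $\hat BJ$. Since $\hat B=\hat BJB+\hat BP$, we get
$$\|\hat B-UB\|\le4\eta'\|B\|/\sigma^2+\sqrt{\eta'} .$$
As before, choose the basis so that $U=I$.

The rest of the computation consists of a bounded number of stages. In each stage, every operation is of one of three kinds:

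- a polynomial map of bounded degree, with $\operatorname{poly}(d)$ terms and bounded coefficients, such as (7);
- the pseudoinverse of a full-rank matrix whose exact least singular value is at least $\sigma/3$, by (5) or (6);
- the inverse square root of $R$, whose exact eigenvalues are at least $1/2$.

All exact arguments have norm $K^{O(1)}$. Each operation is therefore $K^{O(1)}$-Lipschitz within distance $K^{-O(1)}$ of its exact argument. Composing these bounds proves the lemma. ∎

## 7 Probabilistic results

Three facts remain to be proved: the samples supply an admissible direction, a random displacement opens a gap, and smoothed networks are nondegenerate.

**Lemma 9.** *Suppose that $\|\hat H_0-H_0\|\le\sigma^2/2$. With probability at least $0.99$, Step 2 of Algorithm 1 produces $u_*$ with $\|Q(u_*)\|_F\le1$ and $\Lambda(u_*)\ge6\ell$.*

*Proof idea.* After whitening, $Q(u_*)$ is essentially the normalized projection of $xx^T-x'x'^T$ onto the span of the network. The seed $x$ then witnesses a large eigenvalue.

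*Proof.* Let $\Pi=L^*ML$ and $r=\operatorname{tr}\Pi$. We have
$$LL^*\preceq M^{-1}\preceq LL^*+\tfrac32\sigma^2I .$$
The first inequality gives $0\preceq\Pi\preceq I$. The second, together with Lemma 3, gives
$$r\ge\operatorname{tr}\bigl[(LL^*+\tfrac32\sigma^2I)^{-1}LL^*\bigr]\ge\frac25\cdot\frac{sn}2=\frac{sn}5 .$$

Let $x,x'$ be the seeds of $y,y'$. Put $X=xx^T-I$, $X'=x'x'^T-I$ and $W=X-X'$. Then
$$Q(u_*)=\frac{\Pi W}{\sqrt{\langle W,\Pi W\rangle}} .$$
Since $\Pi^2\preceq\Pi$, this matrix has Frobenius norm at most one.

As a random vector in the space of symmetric matrices, $X$ has mean zero and covariance twice the identity. Consequently,
$$\mathbb E\langle X,\Pi X\rangle=2r,\qquad\mathbb E\langle X,\Pi X'\rangle^2\le4r,\qquad\mathbb E\langle I,\Pi W\rangle^2\le4n .$$
The function $x\mapsto\|\Pi^{1/2}X\|_F$ has gradient of norm at most $2\|x\|$. By the Poincaré inequality, its variance is at most $4n\le20r/s$.

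Chebyshev's inequality now shows that, except with probability $O(1/s)$, all of the following hold:
$$\langle X,\Pi X\rangle,\ \langle X',\Pi X'\rangle\in[1.9r,\,2.1r],$$
$$|\langle X,\Pi X'\rangle|\le0.1r,\qquad|\langle I,\Pi W\rangle|\le0.1r,\qquad\|x\|^2\le1.5n .$$
The failure probability is below $0.01$ when $C_0$ is large. On this event, $\langle W,\Pi W\rangle\le5r$ and
$$x^T(\Pi W)x=\langle X+I,\Pi W\rangle\ge1.5r .$$
Therefore
$$\Lambda(u_*)\ge\frac{r}{n\sqrt{5r}}\ge\frac15\sqrt{\frac sn}=6\ell .\qquad∎$$

**Lemma 10.** *Let $u_0$ be uniform in an axis-parallel cube of side $2\ell/\sqrt d$, all of whose points are admissible. With probability at least $0.99$, the gap at $u_0$ is at least $g$.*

*Proof idea.* A small gap forces $\Lambda$ to have large curvature, but a convex Lipschitz function has bounded average curvature.

*Proof.* We first show that the gap is positive almost surely. At an admissible $u$, the top eigenspace $E$ has dimension at most $\ell^{-2}\le s$. Pick a unit vector $f\in E$. By Lemma 3, some $Q(v)$ agrees with $ff^T$ on $E$. Then $u+tv$ has positive gap for all small $t>0$. Thus the points of the cube with zero gap form a set with empty interior. This set is semialgebraic, so it has measure zero.

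At a point with positive gap, Lemma 7 and nondegeneracy bound the Laplacian from below:
$$\Delta\Lambda=2\sum_ac(e_a)^TRc(e_a)\ge\frac{2}{\lambda_1-\lambda_2}\left\|L\!\left(\frac{f_1f_2^T+f_2f_1^T}2\right)\right\|^2\ge\frac{\sigma^2}{\lambda_1-\lambda_2}.$$

On any segment parallel to $e_a$, the function $\Lambda$ is convex with slopes in $[-1,1]$. The integral of $\partial_a^2\Lambda$ along that segment is therefore at most $2$. By Fubini's theorem, $\mathbb E\,\Delta\Lambda(u_0)\le d^{3/2}/\ell$. Markov's inequality gives
$$\Pr[\lambda_1-\lambda_2<g]\le\frac{g\,d^{3/2}}{\ell\sigma^2}=0.01 .\qquad∎$$

**Lemma 11.** *Let $Q$ be $\rho$-smoothed, and suppose that $d\ge12ns$. With probability at least $1-2^{-d}-e^{-dn^2/4}$, the network $Q/(3\sqrt d)$ is $(s,\sigma)$-nondegenerate for $\sigma=\rho^2/(11000n^2)$.*

*Proof.* The quantity $(\sum_a\|G_a\|_F^2)^{1/2}$ has mean at most $n\sqrt d$ and is $\sqrt2$-Lipschitz in the independent Gaussian entries. By Gaussian concentration, it exceeds $2n\sqrt d$ with probability at most $e^{-dn^2/4}$. Outside that event,
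$$\|L\|\le\Bigl(\sum_a\|Q_a\|_F^2\Bigr)^{1/2}\le3\sqrt d .$$

Fix a symmetric $X$ with $\|X\|_F=1$. The coordinates of $L(X)$ are independent Gaussians with standard deviation at least $\rho/n$. A ball of radius $t\sqrt d$ in $\mathbb R^d$ has volume at most $(\sqrt{2\pi e}\,t)^d$. Hence
$$\Pr\bigl[\|L(X)\|\le t\sqrt d\,\bigr]\le(2tn/\rho)^d .$$

Set $t=\rho^2/(1728n^2)$. Take a $(t/6)$-net of the symmetric matrices of rank at most $2s$ and Frobenius norm one. Since $2s(2n+1)\le d/2$, the net can be chosen with at most $(108/t)^{d/2}$ points. The probability that some net point has $\|L(X)\|\le t\sqrt d$ is at most
$$(432\,tn^2/\rho^2)^{d/2}=2^{-d}.$$
If neither bad event occurs, every such matrix $X$ satisfies
$$\|L(X)\|\ge t\sqrt d-3\sqrt d\cdot t/6=t\sqrt d/2 .$$
Dividing by $3\sqrt d$ gives the lower bound $t/6\ge\sigma$. ∎

## 8 Learning problems that reduce to Gaussian seeds

The random rescaling of [AGR13, Section 7] applies without change to homogeneous maps.

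**Corollary 12.** *Theorems 1 and 2 also hold when the seed is uniform on the unit sphere, or uniform in the unit ball, of $\mathbb R^n$.*

*Proof.* Multiply each sample by an independent chi-squared variable $T$. Use $n$ degrees of freedom for the sphere and $n+2$ for the ball. Then
$$T\,L(xx^T)=L\bigl((\sqrt Tx)(\sqrt Tx)^T\bigr).$$
For the sphere, $\sqrt Tx$ is standard Gaussian by polar decomposition. The same holds for the ball, because a uniform point of the ball is distributed as the first $n$ coordinates of a uniform point on the sphere in $\mathbb R^{n+2}$. ∎

This reduction also makes the relation to simplices precise. Let $x$ be uniform on the sphere in $\mathbb R^{2k}$. Then $(x_{2i-1}^2+x_{2i}^2)_{i\le k}$ is uniform in the standard simplex. The uniform distribution on any simplex is thus a quadratic transformation of a spherical seed, with diagonal matrices. Diagonal networks are degenerate in our sense, since they annihilate off-diagonal matrices of rank two. So Theorem 2 does not subsume the result of [AGR13].

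## 9 Conclusion

Smoothed quadratic transformations can be learned in polynomial time from $n^{3/2+\gamma}$ outputs, far fewer than are needed to span all quadratic forms. The main step is that two low-order cumulant Hessians reveal an extreme eigenvalue of a hidden matrix, regardless of its gap.

The range $n\ll d\ll n^{3/2}$ remains open for smoothed networks. The reconstruction in Section 6 needs injectivity only on matrices of rank four, which holds for smoothed networks once $d\ge24n$. Can $\Lambda$ be evaluated from samples with so few outputs? Can the exponent in the running time be made independent of $\gamma$? Is there a substitute for $\Lambda$ for transformations of higher degree?
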